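# The Inverse Lambda Problems with Second-Order Targets Are in NP Exactly up to Order Four

Claude

*Autonomous unpublished manuscript*

## Abstract

To learn the meaning of a word from the meaning of a sentence, one can solve $F@G=H$ or $G@F=H$ for a lambda formula $F$ without vacuous abstraction. Baral, Dzifcak, Gonzalez and Gottesman present two algorithms for this task over Answer Set Programming (ASP), with completeness and complexity results up to order two. We show how far these results can be improved. We work with first-order symbols and $\beta\eta$-equality, keep $H$ of order at most two, and let the order of $G$ grow. Both problems are polynomial at order one. At order two they are NP-hard even when $G$ has a single variable, and W[1]-hard in its arity plus its number of occurrences. Up to order four every solvable instance has a solution of polynomial size, and both problems are in NP. At order five they are EXPSPACE-hard for one fixed ASP fact $H$, and smallest solutions can have doubly exponential size.

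## 1 Introduction

A system that translates English into ASP in the style of Montague needs a lambda formula for every word. Baral et al. (2012) obtain missing formulas by inverting application. Given $G$ and $H$, their algorithm $Inverse_L$ looks for $F$ with $F@G=H$, and $Inverse_R$ looks for $F$ with $G@F=H$.

For example, suppose that a sentence means $\neg swim(tom)\leftarrow cat(tom).$ and that one of its words means $\lambda x.cat(x)$. The remaining words can be given the meaning $\lambda v.(\neg swim(tom)\leftarrow v@tom.)$. The constant function with value $H$ is not accepted, because every abstractor must bind an occurrence of its variable. Thus formulas may copy their inputs but may not erase them.

Baral et al. state that $Inverse_L$ is complete for $G$ of order at most one, and that $Inverse_R$ is complete for $G$ of order at most two. They describe both running times as exponential in the number of variables of $G$ and polynomial in the size of the input. We ask whether this exponential is needed, and how far the order can be raised before solutions become too large to write down.

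These questions concern a form of higher-order matching.[^1] When erasure is allowed, second-order matching is NP-complete (Baxter 1977), and Hirata et al. (2004) separate its tractable and intractable fragments. Fourth-order matching is then NEXPTIME-hard (Wierzbicki 1999). When copying is forbidden, matching is in NP at every order (de Groote 2000; Dougherty and Wierzbicki 2002). Hustadt (1992) gives unification and matching procedures for the calculus without erasure. None of these results determines the complexity of the inverse problems: the upper bounds for all orders depend on the absence of copying, and the standard Booleans used for the lower bound at order four erase an argument.

Our contributions, for first-order symbols, $\beta\eta$-equality and $H$ of order at most two, are the following.

- We show that no exponential is needed in the range of $Inverse_L$. In the range of $Inverse_R$, the optimal time under the Exponential Time Hypothesis (ETH) is $n^{\Theta(k)}$, where $k$ is the arity of the unknown plus its number of occurrences.
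- We prove that solutions of polynomial size suffice up to order four. Hence fourth-order matching without erasure is NP-complete in this setting.
- We prove EXPSPACE-hardness at order five. So four is, unconditionally, the last order at which the problems are in NP.[^2]

Section 2 gives the background, Section 3 defines the problems, and Section 4 illustrates them. Section 5 states the theorems and outlines their proofs. Section 6 concludes, and the appendices contain the complete proofs.

[^1]: We give base types order zero. A formula $G$ of order $r$ has arguments of order at most $r-1$, and corresponds to what the matching literature calls a problem of order $r$.

[^2]: We compute with permutations, following Maurer and Rhodes (1965) and Barrington (1989). Mairson (2004) represents Booleans by permutations of arguments. Using one equation to control the shape of a solution and others to test its behavior is an idea from work on $\beta$-matching (Loader 2003; Dudenhefner 2026). Lemma 7 plays a role similar to that of the manipulation detection codes of Cramer et al. (2008).

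## 2 Background

### 2.1 Typed ASP Lambda Calculus

Types are built with $\to$ from the base types of Baral et al., which include the type $e$ of ASP terms and a type of programs. Base types have order 0, and $order(A\to B)=\max(order(A)+1,\,order(B))$.

The *symbols* are the constants, function symbols, predicates and connectives of ASP. Inclusions between base types, such as that of atoms among literals, are written as unary symbols. All symbols have order at most one, and they obey no equations.

A *$\lambda I$-term* is a typed term in which every abstractor binds at least one occurrence. A *formula* is a closed $\lambda I$-term. We usually write $MN$ for $M@N$, and we write $I$ for $\lambda x.x$. A normal term of base type whose variables have order at most one contains no abstractor. We call it a *tree*.

Equality is $\beta\eta$-conversion. Inputs are given with their types, in $\eta$-long normal form, and $n$ is their total size. On such inputs, solvability under $\beta\eta$ and under $\beta$ coincide, since a solution can be $\eta$-expanded.

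### 2.2 Two Hard Problems

Deciding whether a graph has an independent set of size $\kappa$ is NP-hard, and W[1]-hard in $\kappa$ (Downey and Fellows 1995). Under ETH it has no algorithm running in time $f(\kappa)n^{o(\kappa)}$ for computable $f$ (Chen et al. 2006).

An instance of *corridor tiling* consists of a number $\ell\ge1$ in unary, a finite set of tiles, the allowed horizontal and vertical pairs, a start tile and a final tile. It asks for an array with $2^\ell$ columns and any positive number of rows. Adjacent pairs must be allowed, and the first and last cells must hold the start and final tiles. This problem is EXPSPACE-complete, by a reduction in which successive rows describe successive machine configurations (van Emde Boas 1997).

## 3 The Inverse Lambda Problems

**Definition 1 (Inverse problems).** Let $G$ and $H$ be formulas, with $H$ of order at most two. The *left problem* asks for a formula $F$ with $F@G=H$. The *right problem* asks for a formula $F$ with $G@F=H$. The *order* of an instance is the order of $G$.

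Complexity classes refer to deciding whether $F$ exists. Both problems reduce to the following one.

**Definition 2 (Matching instance).** A matching instance consists of a closed tree $t$, a set of permitted symbols, and a normal $\lambda I$-term $W$ of base type with free variables $\bar X$, called *unknowns*. A *solution* is a tuple $\bar F$ of formulas over the permitted symbols such that $W[\bar F/\bar X]=t$.

We abbreviate $W[\bar F/\bar X]$ to $W[\bar F]$.

## 4 Inverse Lambda Problem Examples

### 4.1 Example 1

Let $G=\lambda w.(p(w\,(w\,a\,b)\,a)\leftarrow.)$ and $H=(p(f(f(a,b),a))\leftarrow.)$. The right problem has the solution $\lambda x\,y.f(x,y)$. The inner use of $w$ must produce a subtree of $H$, and the outer use determines where that subtree lies. This dependence is the source of hardness at order two.

### 4.2 Example 2

Let $D=\lambda h\,x.h(h\,x)$. With $j$ copies of $D$, the normal form of $D(D(\cdots(D\,v)))$ has $2^j$ occurrences of $v$. All of them disappear if $v$ later receives $I$. So a small final result does not bound the intermediate results, even without erasure.

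### 4.3 Example 3

Let $K=e^N\to e$ be the type with $N$ arguments of type $e$, and let $T=K\to K$. For $\pi\in S_N$ and terms $U,U'$ of type $T$, put
$$[\pi]=\lambda k\,y_1\ldots y_N.\;k\,y_{\pi(1)}\cdots y_{\pi(N)},\qquad U\circ U'=\lambda k.\,U(U'k).$$
Then $[\pi]\circ[\rho]=[\pi\rho]$. Arbitrarily long products of these formulas can be evaluated without producing a symbol. We use the same notation when $K$ has arguments of several base types and $\pi$ preserves those types.

## 5 Complexity of the Inverse Problems

The conventions of Section 2.1 and Definition 1 apply throughout.

**Theorem 1 (Order one).** Both problems can be solved in polynomial time when $G$ has order at most one.

**Theorem 2 (Order two).** For $G=\lambda w.M$ of order two, let $k$ be the arity of $w$ plus its number of occurrences.

1. Both problems are NP-hard, and W[1]-hard in $k$, even when $w$ is the only variable of $G$ and $H$ is a ground fact. Under ETH, neither has an algorithm running in time $f(k)n^{o(k)}$ for computable $f$.
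2. The right problem can be solved in time $n^{O(k)}$.

**Theorem 3 (Orders up to four).** When $G$ has order at most four, every solvable instance of either problem has a normal solution of size polynomial in $n$, and both problems are in NP.

**Theorem 4 (Order five).** There is a ground fact $H$ for which both problems, with $G$ of order five, are EXPSPACE-hard. For some $\varepsilon>0$, infinitely many of these instances are solvable but have only normal solutions of size at least $2^{2^{n^\varepsilon}}$.

| Order of $G$ | Left and right problems | Smallest normal solution |
|---|---|---|
| 0, 1 | in P | polynomial |
| 2, 3, 4 | NP-complete | polynomial |
| 5 | EXPSPACE-hard | can be doubly exponential |

The right instances in Theorem 2 lie within the completeness range stated for $Inverse_R$ (Baral et al. 2012, Theorem 4). Suppose that the running time in their Theorem 6 means $f(j)n^{O(1)}$, with $j$ the number of variables in $G$. Then soundness, completeness and this running time together imply P = NP. If $j$ counts occurrences of variables, they imply FPT = W[1].

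Theorems 1 and 2 are proved in Appendix A. The proof of Theorem 3, in Appendix B, first removes the variables that behave like $v$ in Example 2. It then cuts a solution into polynomially many pieces. The long pieces only permute variables, and a bound on the diameter of a group shortens them.

The proof of Theorem 4, in Appendix C, makes $F$ spell a word that must be accepted by exponentially many small automata. Most of the work is to prevent $F$ from altering their states with permutations of its own.

## 6 Conclusion

For first-order symbols and targets of order at most two, complete inverse operators can reach order four within NP, and they already face NP-hard instances at order two. At order five, both polynomial solution size and membership in NP fail. We prove no upper bound at order five, so its exact complexity is not settled here.

## Appendix A. Orders One and Two

**Lemma 1.**

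1. Reduction of a $\lambda I$-term never lowers the number of occurrences of a symbol or free variable.
2. A symbol-free formula of order at most one equals $I$, at a type $b\to b$.
3. Let $M$ be a formula of base type. Suppose that an abstractor in $M$ binds $j$ occurrences of a variable whose type has order at most one and is not of the form $b\to b$. Then the normal form of $M$ has at least $j$ symbol occurrences, and at least $j-1$ more than $M$.

*Proof.* Part 1 holds because no argument is discarded. In part 2 the body of the normal form is a bound variable, which must be the only bound variable.

For part 3, use leftmost reduction. The symbols are first-order, so every contracted redex is closed. The abstraction keeps a copy with $j$ bound occurrences until some copy is contracted. This must happen, because the normal form is a tree. By part 2 the argument contains a symbol, and the contraction makes $j$ copies of it. Now apply part 1. ∎

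**Lemma 2.** An instance of either problem of order $r$ reduces in polynomial time to a disjunction of matching instances whose unknowns have order less than $r$. A solution of any of them yields a solution $F$ that is at most polynomially larger.

*Proof.* Write $H=\lambda\bar z.t$. The variables $\bar z$ have order at most one, and we treat them as symbols. For the right problem, write $G=\lambda X\bar z.W$ and match $W$ with $t$, without permitting $\bar z$.

For the left problem, write $G=\lambda\bar X.W$ and match $W$ with each subtree $t'$ of $t$ of the same type. If $G\bar N=t'$, replace that occurrence of $t'$ by $g\bar N$ and abstract $g,\bar z$. The result is a formula that solves the left problem.

Conversely, let $\lambda g\bar z.P$ be a normal solution. An outermost subterm $g\bar N$ of $P$ has only symbols above it. Hence $G\,\bar N[G/g]$ equals a subtree of $t$. ∎

**Proof of Theorem 1.** Lemma 2 gives polynomially many instances of first-order matching. ∎

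In both lower bounds, $H$ is a fact and $G$ has the form $\lambda X.(p(\ldots)\leftarrow.)$. The only subtree of $H$ of program type is $H$ itself. By the proof of Lemma 2, the left and right problems then have the same answer.

**Proof of Theorem 2.** *Construction.* Take a graph with vertices $1,\ldots,\nu$ and a number $1\le\kappa<\nu$. Introduce one column for each edge and one for each vertex. Let $b_u$ be the 0–1 vector that marks the column of $u$ and the edges at $u$. Vertices $u_1,\ldots,u_\kappa$ are distinct and independent exactly when their vectors have disjoint supports.

With function symbols $f,l,r$ and constants $0,1$, define
$$O=f(0,r(\bar0)),\qquad L=l(O,\ldots,O),\qquad R_u=f(L,r(b_u)),$$
$$t=f\big(l(R_1,\ldots,R_\nu),\,r(\bar0)\big).$$
Let $w$ have $2\kappa+2$ arguments of type $e$, and let $\delta_i$ be the $i$th unit vector of length $\kappa$. Put
$$s_i=w\;\underbrace{O\cdots O}_{\kappa}\;\delta_i\;0\;0,\qquad s=w\;s_1\cdots s_\kappa\;\underbrace{0\cdots0}_{\kappa}\;L\;1 .$$
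Let $G=\lambda w.(p(s)\leftarrow.)$ and $H=(p(t)\leftarrow.)$. The size is polynomial, and $k=3\kappa+3$. Write a candidate solution as
$$F=\lambda v_1\ldots v_\kappa\,x_1\ldots x_\kappa\,y\,z.\,C.$$

*From an independent set to a solution.* Given $u_1,\ldots,u_\kappa$, take $C=f(l(E_1,\ldots,E_\nu),r(\bar D))$, where:

- $E_{u_i}=v_i$;
- for every other vertex $u$, $E_u$ is $f(y,r(b_u))$ with $z$ in place of each 1;
- $D_c=x_i$ if $b_{u_i}$ marks column $c$, and $D_c=0$ if no chosen vector does.

Every variable occurs in $C$. The term $s_i$ evaluates to $R_{u_i}$, and $s$ evaluates to $t$.

*From a solution to an independent set.* Since $C$ contains several variables, it is not a variable, and so its root is $f$. The values of the arguments of $s$ are therefore trees with root $f$, together with $0$, $L$ and $1$. None of these is a child of the root of $t$. Hence $C=f(l(\ldots),r(\bar D))$, where each $D_c$ is $0$ or some $x_i$.

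The value of $s_i$ is then $f(l(\ldots),r(\chi_i))$, where $\chi_i$ marks the columns with $D_c=x_i$. Since $v_i$ occurs in $C$, this value is a proper subtree of $t$. It must be some $R_{u_i}$. The vectors $b_{u_i}=\chi_i$ have disjoint supports, which proves part 1.

*The algorithm.* In the matching instance for the right problem, each application of $w$ evaluates to a subtree of $t$. Try all assignments of subtrees to these applications. An assignment fixes the value of every subterm of $W$, and we check that $W$ receives $t$. What remains is a system $C[\bar t_j/\bar x]=t_j$ with known trees.

Next try all ways to prescribe, for each variable of $C$, one position of $t_1$ at which it occurs. There are $n^{O(k)}$ choices in total. At any position, $C$ can hold a variable that fits all the equations, or a permitted symbol shared by all the $t_j$. In the second case the choices at the children are independent. So one bottom-up pass finds a tree $C$ that respects the prescribed positions, if there is one. ∎

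## Appendix B. Orders up to Four

### B.1 Short Products

**Lemma 3.** Let $D=S_{d_1}\times\cdots\times S_{d_s}$ and $d=\sum d_i$. Let $\Delta\subseteq D^m$ contain every diagonal element $(\pi,\ldots,\pi)$. Then each element of $\Gamma=\langle\Delta\rangle$ is a product of $(md)^{O(1)}$ elements of $\Delta$.

*Proof.* We first allow inverses. Note that $\log_2|\Gamma|\le md^2$.

Let $D^{(j)}$ be the derived series of $D$, and put $\Gamma_j=\Gamma\cap(D^{(j)})^m$. For $j<3$, the group $\Gamma_j/\Gamma_{j+1}$ is abelian of exponent dividing 6. Its diameter for any generating set is therefore at most $5\log_2|\Gamma|$. By Schreier's lemma, if $\Gamma_j$ is generated by words of polynomial length, so is $\Gamma_{j+1}$. Thus each element of $\Gamma$ is a word of polynomial length times an element of $\Gamma_3$. Also, $D^{(3)}$ is the product of the groups $A_{d_i}$ with $d_i\ge5$.

Fix such a factor $i$, and write $g(\theta)\in S_{d_i}$ for the component of $g$ in that factor at coordinate $\theta\le m$. Call two coordinates equivalent if every generator has the same component at both. Elements of $\Gamma$ are constant on the classes.

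Fix $\theta$. Call a word *good for* a set $Y$ of coordinates if it is trivial in all other factors, trivial on $Y$, and a 3-cycle at $\theta$.

Let $\theta'$ be inequivalent to $\theta$. A generator times a diagonal element gives $g$ with $g(\theta')=\mathrm{id}\ne g(\theta)$. Take the commutator of $g$ with a diagonal 3-cycle of factor $i$ that does not commute with $g(\theta)$. The result is trivial in the other factors and at $\theta'$. At $\theta$ it is a nontrivial even permutation that moves at most six points. Since $A_5$ and $A_6$ are simple, a bounded product of its diagonal conjugates is good for $\{\theta'\}$.

Two 3-cycles that share exactly one point have a 3-cycle as their commutator. So, after a diagonal conjugation, the commutator of words good for $Y$ and for $Y'$ is good for $Y\cup Y'$. A balanced tree of commutators gives a word of length $O(m^2)$ that is good for the complement of the class of $\theta$. If that complement is empty, a diagonal 3-cycle will do. At most $d$ diagonal conjugates of this word give any even permutation on the class. Multiplying over classes and factors gives every element of $\Gamma_3$.

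It remains to remove inverses, which we do by an expansion argument (compare Babai 2006). Let $\delta$ be the length bound just obtained, and let $B_r$ be the set of products of at most $r$ generators. Suppose $|B_r|\le|\Gamma|/2$. The function $\varphi(g)=|B_rg\setminus B_r|$ has average at least $|B_r|/2$. It is subadditive and satisfies $\varphi(g^{-1})=\varphi(g)$. Hence some generator has $\varphi\ge|B_r|/(2\delta)$, and
$$|B_{r+1}|\ge\Big(1+\frac1{2\delta}\Big)|B_r|.$$
For some $r=O(\delta\log|\Gamma|)$, the set $B_r$ contains more than half of $\Gamma$. Then $B_rB_r=\Gamma$. ∎

### B.2 Certificates

Fix a matching instance $(W,t)$ with unknowns of order at most three, and give its bound variables distinct names. These variables have order at most one. A solution for an unknown has the form $F=\lambda\bar h.P_0$, where the $h_i$ have order at most two. All other variables of $F$ have base type, and we call them *wires*.

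A *call* is an occurrence in $W$ of a subterm $Q=XM_1\cdots M_k$ of base type. We write $M_i=\lambda\bar v.Q_i$, with $Q_i$ of base type.

A *certificate* consists of formulas $\bar F$ over the permitted symbols, a set $Z$ of bound variables of $W$ with types of the form $b\to b$, and a tree $t_Q$ for each subterm $Q$ of base type. The tree $t_Q$ may contain symbols and those free variables of $Q$ that are bound in $W$ and lie outside $Z$. We require two conditions.

**(C1)** We have $t_W=t$. If $Q=aQ_1\cdots Q_k$, where $a$ is a symbol or a bound variable outside $Z$, then $t_Q=a\,t_{Q_1}\cdots t_{Q_k}$. If $a\in Z$, then $t_Q=t_{Q_1}$.

**(C2)** For each call $Q$, let $\theta$ be the substitution $h_i\mapsto\lambda\bar v.t_{Q_i}$. Then $P_0\theta=t_Q$. Moreover, in every subterm $h_iA_1\cdots A_r$ of $P_0$, we have $A_j\theta=I$ whenever the $j$th parameter of $M_i$ is in $Z$.

For a subterm $M$ of $W$, let $\widehat M$ be $M[\bar F]$ with $I$ substituted for its free variables in $Z$. For a call, let $\hat\theta$ be the substitution $h_i\mapsto\widehat{M_i}$. Its values are $\lambda I$-terms.

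Suppose that $\widehat{Q_i}=t_{Q_i}$ for all $i$. Then $\theta(h_i)$ and $\hat\theta(h_i)$ agree on all arguments that have $I$ in the positions from $Z$. Induction on the subterms of $P_0$ gives the following fact, which also applies to any other candidate body in place of $P_0$.

**(∗)** The last requirement of (C2) holds for $\theta$ if and only if it holds for $\hat\theta$. When it holds, $P\theta=P\hat\theta$ for every subterm $P$ of $P_0$ of base type.

**Lemma 4.** The formulas of a certificate form a solution. Every solution extends to a certificate whose trees have at most $B=|t|(|W|+1)$ nodes.

*Proof.* Given a certificate, induction on $Q$ using (C1), (C2) and (∗) gives $\widehat Q=t_Q$. In particular $W[\bar F]=t$.

Given a solution, put $v$ in $Z$ if it has more than $|t|$ free occurrences in the normal form of some $Q[\bar F]$. Normalize that subterm inside $W[\bar F]$ and apply Lemma 1(3). This shows that $v$ has a type $b\to b$. Let $t_Q$ be the normal form of $\widehat Q$. It has at most $|t|$ symbol occurrences and at most $|t|$ occurrences of each variable. This gives the size bound, and (C1) is immediate.

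Consider a call $Q$ and a subterm $h_i\bar A$ of $P_0$, where the $j$th parameter $v$ of $M_i$ is in $Z$. By Lemma 1(1), $v$ occurs more than $|t|$ times in the normal form of $Q_i[\bar F]$. Now substitute $\bar M[\bar F]$ for $\bar h$ in $A_j$ and normalize. Any symbol or variable of $W$ in the result occurs more than $|t|$ times in the normal form of $Q[\bar F]$. It must therefore be a variable in $Z$.

Hence the body of $A_j\hat\theta$ is a single wire. Since this is a $\lambda I$-term of type $b\to b$, it is $I$. Now (∗) gives (C2). ∎

### B.3 Shortening a Solution

**Lemma 5.** In the certificate constructed in Lemma 4, each formula can be replaced by one of polynomial size.

*Proof.* Keep $Z$, the trees $t_Q$ and the substitutions $\hat\theta$ fixed. Consider an unknown with $m\ge1$ calls and its formula $\lambda\bar h.P_0$. By (∗), it is enough to preserve (C2) for the substitutions $\hat\theta$.

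In this proof, subterms have base type. The *children* of a subterm are the bodies of its arguments. The *value* of $P$ in a call is the normal form of $P\hat\theta$. By Lemma 1(1), this tree contains exactly the free wires of $P$. It also has at least as many non-wire nodes as the values of the children have together.

Mark one occurrence of each $h_i$. Let the *weight* of $P$ be its number of marks plus the number of non-wire nodes in its $m$ values. A subterm weighs at least as much as its children together. The weight $\alpha$ of $P_0$ is at most $mB+|\bar h|$.

A subterm of weight zero has exactly one free wire, which is its value in every call. Replace it by that wire. Afterwards every subterm is a wire or has positive weight.

Call $P$ a *step* if it has exactly one non-wire child $P'$, and $P$ and $P'$ have equal weight. At most $3\alpha$ non-wire subterms are not steps. Indeed, at most $\alpha$ have no non-wire child, fewer than $\alpha$ have several, and at most $\alpha$ outweigh their only non-wire child. The steps therefore form at most $3\alpha$ chains, and it remains to shorten these.

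*The effect of a step.* The head of a step is an unmarked $h_i$. Apart from the argument that contains $P'$, its arguments are wires or $I$.

Fix a call, and let $\lambda\bar v.s$ be the normal form of $\hat\theta(h_i)$. The values of $P$ and $P'$ have equally many non-wire nodes, so $s$ contains only the parameters $\bar v$. If the value of $P'$ is not a wire, the corresponding parameter occurs exactly once in $s$, for the same reason. If it is a wire, all arguments evaluate to wires or $I$, and the value of $P$ is a wire of the same type.

In both cases, the value of $P$ arises from that of $P'$ by substituting wires for wires. So the number of distinct free wires cannot increase as we move up a chain. This number is polynomially bounded, because a value has at most $B$ non-wire nodes. Keep the steps at which it decreases. They cut the chains into polynomially many segments, each with a constant number $d$ of free wires. Within a segment, every step renames the wires bijectively in every call, preserving types.

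*Shortening a segment.* If $d\le1$, the renaming is the same in all calls. Delete the segment and apply that renaming to the subterm below it.

Suppose $d\ge2$. List the free wires of each subterm in the segment by type. For a step $P$ with wires $\bar x$, whose child $P'$ has wires $\bar y$, define
$$S=\lambda k\,\bar x.\;(P\text{ with }P'\text{ replaced by }k\,\bar y).$$
All these terms have the same type $K\to K$. In each call, $S\hat\theta$ is a permutation formula as in Example 3. Thus $S$ determines an element of $D^m$, where $D$ is the group of type-preserving permutations of the wires. The formulas $[\pi]$ supply the diagonal elements.

The segment is the composition of its terms $S$, applied to the abstraction of the subterm below it and then to the wires at its top. By Lemma 3, a composition of polynomially many terms $S$ and $[\pi]$ has the same effect in every call. Each factor uses $k$ once, so this composition has a normal form of polynomial size. Use it in place of the segment.

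The last requirement of (C2) is preserved. In a step with $d\ge2$, the argument containing $P'$ never has value $I$, so its position belongs to $Z$ in no call. The other arguments are copied up to renaming of wires. Outside the replaced segments, values are unchanged up to renaming.

Finally, each replacement keeps the free wires and all marked occurrences, and introduces no symbol. The result is therefore a formula over the permitted symbols. ∎

**Proof of Theorem 3.** Lemmas 2, 4 and 5 give a solution and a certificate of polynomial size. To check (C2), evaluate the terms $P\theta$ bottom-up. At a head $h_i$, evaluate $t_{Q_i}$ bottom-up on the values of the arguments. For the certificate just constructed, every intermediate tree is a subtree of a value, and so has at most $B$ non-wire nodes. The verifier rejects if this bound is exceeded, and hence runs in polynomial time. ∎

## Appendix C. Order Five

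### C.1 Small Automata

Take an instance of corridor tiling. Write an array row by row, with one block
$$(1,b_1)(2,b_2)\cdots(\ell,b_\ell)\,\tau$$
for each cell. Here $\tau$ is the tile, and the *address* $\bar b$ is the column number, least significant bit first. Let $\Sigma$ be this alphabet. A word describes a correct array exactly when it meets the following conditions.

1. It is a nonempty sequence of blocks. This restricts the first and last letters and forbids certain pairs of consecutive letters.
2. The first block has address $\bar0$ and the start tile. The last has address $\bar1$ and the final tile.
3. For each $j$, bit $j$ changes from one block to the next exactly when all lower bits of the earlier block are 1.
4. For each forbidden horizontal pair $(\tau,\tau')$, no block with $\tau$ is followed by a block with $\tau'$ and a nonzero address.
5. For each forbidden vertical pair $(\tau,\tau')$ and each $\bar x\in\{0,1\}^\ell$, no two successive blocks with address $\bar x$ hold $\tau$ and $\tau'$.

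For one index $j$ or one forbidden pair, each condition can be checked with a bounded number of flags. For example, condition 5 records whether the current address agrees with $\bar x$ so far, whether the last block with address $\bar x$ held $\tau$, and whether a violation has occurred.

We obtain polynomially many deterministic automata $\mathcal A(\bar x)$, each with at most $q$ states for an absolute constant $q$. Their initial and accepting states do not depend on $\bar x$, and the transitions on any one letter depend on at most one bit of $\bar x$. A word describes a correct array exactly when every $\mathcal A(\bar x)$ accepts it, for every $\bar x$.

### C.2 States as Permutations

Fix $s\ge3$ with $\binom s3\ge q$. Let $\gamma_1,\ldots,\gamma_s$ be disjoint cycles of lengths $3,3^2,\ldots,3^s$, and let $N$ be the sum of these lengths. The cycles are even, and $N$ is an absolute constant. Let $K$ and $T$ be as in Example 3.

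The next lemma is a form of the theorem of Maurer and Rhodes.

**Lemma 6.** For every function $\phi:S_N^j\to A_N$ there is a symbol-free formula $\underline\phi$ with $\underline\phi\,[\pi_1]\cdots[\pi_j]=[\phi(\bar\pi)]$.

*Proof.* Consider group words in variables $x_1,\ldots,x_j$ and constants from $S_N$. Fix a point $y\in S_N^j$. For a set $Y$ of other points, let $J_Y$ be the set of values at $y$ of words that are even everywhere and trivial on $Y$. It is a normal subgroup of $A_N$.

If $z_i\ne y_i$, the commutator of $x_iz_i^{-1}$ with a suitable constant shows that $J_{\{z\}}$ is nontrivial. By simplicity it equals $A_N$. Since $J_{Y\cup Y'}\supseteq[J_Y,J_{Y'}]$, every $J_Y$ equals $A_N$.

So some word takes the value $\phi(y)$ at $y$ and is trivial elsewhere. Multiply these words over all $y$. Replace $x_i^{-1}$ by $x_i^{N!-1}$, and append each $x_i^{N!}$ so that every variable occurs. Read products as $\circ$. ∎

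For $J\subseteq\{1,\ldots,s\}$ put $\gamma_J=\prod_{i\in J}\gamma_i$, and define
$$V=\{\gamma_J:|J|\le1\},\qquad C=V\cup\{\gamma_J:|J|=3\}.$$
We identify the states of each automaton with elements of $C\setminus V$. The elements of $V$ will detect interference by $F$.

**Lemma 7.** If $a,b\in S_N$ and $aVb\subseteq C$, then $avb=v$ for every $v\in C$.

*Proof.* The map $v\mapsto avb$ preserves the number of points at which two permutations differ. For $\gamma_J$ and $\gamma_{J'}$ this number is $\sum_{i\in J\triangle J'}3^i$, which determines $J\triangle J'$.

Let $ab=\gamma_J$. Then $a\gamma_ib=\gamma_{J\triangle\{i\}}\in C$ for every $i$. If $|J|$ is 1 or 3, some such set has size 2 or 4, which is impossible. So $J=\emptyset$. Hence $b=a^{-1}$, and $a$ commutes with every $\gamma_i$. ∎

### C.3 The Instance

The unknown $X$ takes arguments $h$, $u$ and $R_\sigma$ ($\sigma\in\Sigma$) of type $T\to T$, then an argument $c$ of type $T$. It returns a value of type $T$. As $T$ has order two, $X$ has order four.

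The intended solution for a word $w=\sigma_1\cdots\sigma_L$ is
$$F_w=\lambda h\,u\,\bar R\,c.\;\;u(h(u(h(R_{\sigma_L}(\cdots(R_{\sigma_1}c))))))\;\circ\;\prod_{\sigma\in\Sigma}(R_\sigma[\mathrm{id}])^{N!}.$$
The last factor makes every $R_\sigma$ occur. It evaluates to $[\mathrm{id}]$ in all uses below. We represent *true* by $\mathrm{id}$ and *false* by $\gamma_2$. We represent the bits 0 and 1 by $\mathrm{id}$ and $\gamma_1$.

**Running an automaton.** Fix $\mathcal A$, and let $x_j$ be the bit on which the letter $\sigma$ may depend. Define $\rho_\sigma:S_N^2\to C$ as follows.

- If $v\in V$, then $\rho_\sigma(x,v)=v$.
- If $x$ is a bit and $v$ is a state, then $\rho_\sigma(x,v)$ is the next state.
- Otherwise $\rho_\sigma(x,v)$ is the initial state.

Let $\bar R^{\mathcal A}$ consist of the terms $\underline{\rho_\sigma}\,x_j$. By Lemma 6 there is a term $B_{\mathcal A}(\bar x)$ that examines the results
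$$X\,I\,I\,\bar R^{\mathcal A}\,[v]$$
for $v\in V$ and for $v$ the initial state. It returns true if each $v\in V$ is returned unchanged and the last result is an accepting state. On all other tuples of permutations it returns false.

**Quantifying over a bit.** Let $\mu$ exchange $\mathrm{id}$ and $\gamma_1$ and send every other permutation to $\gamma_2$. Define
$$\forall x.B\;=\;X\,(\lambda x.\,x\circ B)\;\underline\mu\;I\cdots I\;[\mathrm{id}].$$
Suppose that the formula $F$ substituted for $X$ satisfies
$$F\,h\,u\,I\cdots I\,c=u(h(u(h\,c))),\tag{1}$$
and that $B$ is true or false for every permutation $x$. The first round of $h$ and $u$ yields $\gamma_1$ if $B$ is true at bit 0, and $\gamma_2$ otherwise. From $\gamma_1$, the second round yields $\mathrm{id}$ if $B$ is true at bit 1, and $\gamma_2$ otherwise. From $\gamma_2$ it yields $\gamma_2$. So $\forall x.B$ computes the universal quantifier while containing only one copy of $B$.

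Let $E$ be the conjunction of the terms $\forall x_1\cdots\forall x_\ell.B_{\mathcal A}$. We form it as a balanced tree, using a binary conjunction from Lemma 6. The term $E$ contains no symbols.

**Enforcing equation (1).** Take unary function symbols $g_{j,i}$ for $0\le j\le3$ and $1\le i\le N$, and put
$$\langle j\rangle=\lambda k\,\bar y.\;k\,(g_{j,1}y_1)\cdots(g_{j,N}y_N),$$
$$h_0=\lambda v.\langle1\rangle\circ v\circ\langle0\rangle,\qquad u_0=\lambda v.\langle2\rangle\circ v\circ\langle0\rangle,\qquad c_0=\langle3\rangle.$$
Let $f$ be an $N$-ary function symbol, and let $\bar a$ be $N$ distinct constants. Let $G$ and $H$ be the long normal forms of
$$\lambda X.\;\big(p(\,E\,f\,\bar a,\;\;X\,h_0\,u_0\,I\cdots I\,c_0\,f\,\bar a\,)\leftarrow.\big)$$
and
$$p(\,f\,\bar a,\;\;u_0(h_0(u_0(h_0\,c_0)))\,f\,\bar a\,)\leftarrow.$$

The formula $G$ has order five, and $H$ does not depend on the tiling instance. The formulas from Lemma 6 come from a fixed finite set, so each copies its arguments a bounded number of times. The conjunction has logarithmic depth, and the quantifiers make no copies while $X$ is a variable. Hence $G$ can be computed in polynomial time.

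If $w$ describes a correct array, then $F_w$ satisfies (1) and makes every $B_{\mathcal A}$ true on all bit vectors. So $G\,F_w=H$.

### C.4 Every Solution Describes an Array

**Lemma 8.** If $G\,F=H$, then $F=\lambda h\,u\,\bar R\,c.U$ for an expression generated by
$$U::=[\pi]\;\mid\;c\;\mid\;U\circ U\;\mid\;h\,U\;\mid\;u\,U\;\mid\;R_\sigma U.$$

*Proof.* Take $F$ in long normal form. We have $E[F]\,f\,\bar a=f\,\bar a$. By Lemma 1, $F$ contains no symbol, and each of its variables of type $e$ or $K$ occurs exactly once. Call these variables *wires* and *gates*, respectively. By the type of $F$, its only other variables are $h,u,\bar R,c$.

Define $\omega(e)=1$ and $\omega(A\to B)=\omega(B)-\omega(A)$. Then $\omega(K)=1-N$, and $\omega$ is zero on $T$ and $T\to T$. Since wires and gates occur once, induction shows that $\omega$ of the type of any subterm is the sum of $\omega$ over the types of its free variables. So a subterm of type $e$ with $j$ free gates has $1+j(N-1)$ free wires.

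A subterm of type $e$ without free gates must be a wire. Any other possible head has an argument of type $K$, whose body would have no free gate and at least $N$ free wires.

Now let $P$ have type $e$ and exactly one free gate $k$. It has $N$ free wires $\bar y$. We show by induction that $\lambda k\bar y.P$ equals an expression. If the head of $P$ is $k$, its arguments are the wires in some order, and we obtain some $[\pi]$. Otherwise
$$P=M\,(\lambda\bar z.P')\,P_1\cdots P_N,$$
where $M$ is $c$, $hA$, $uA$ or $R_\sigma A$.

The term $P'$ has at least $N$ free wires. So it contains $k$, and its free wires are exactly $\bar z$. The $P_i$ have no free gates, so they are $y_{\pi(1)},\ldots,y_{\pi(N)}$ for some $\pi$. Consequently $A$ has no free gate or wire, and
$$\lambda k\bar y.P=[\pi]\circ M\circ(\lambda k\bar z.P').$$
The induction hypothesis applies to $P'$ and to the body of $A$. Finally, the body of $F$ has exactly one free gate, which proves the lemma. ∎

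**Proof of Theorem 4.** Let $G\,F=H$, with $U$ as in Lemma 8.

*Equation (1) holds.* Substitute $h_0,u_0,c_0$ for $h,u,c$ in $U$, and $I$ for every $R_\sigma$. We obtain a product
$$[\pi_0]\circ\langle j_1\rangle\circ[\pi_1]\circ\cdots\circ\langle j_r\rangle\circ[\pi_r].$$
Apply it to $f$ and $\bar a$. The symbols above $a_i$ record $j_1,\ldots,j_r$ and the position of $a_i$ at each of these factors. Its final position is also visible. So the resulting tree determines all the $j$'s and all the $\pi$'s.

By comparison with the second argument of $H$, the sequence of $j$'s is $2,1,2,1,3,0,0,0,0$, and all the permutations are trivial. The factors $\langle1\rangle$ and $\langle2\rangle$ open applications of $h$ and $u$, and $\langle0\rangle$ closes them. This proves (1), and shows that $c$ occurs exactly once in $U$.

*The automata are run faithfully.* Let $R_{\sigma_1},\ldots,R_{\sigma_L}$ be the applications of variables $R_\sigma$ on the path from $c$ to the root of $U$. The word $w=\sigma_1\cdots\sigma_L$ depends only on $F$.

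By Lemma 8, the results examined by $B_{\mathcal A}$ are permutations whenever $\bar x$ consists of permutations. So $B_{\mathcal A}$ is always true or false. By (1) and the first argument of $H$, it is true for every $\mathcal A$ and every bit vector.

Fix $\mathcal A$ and a bit vector, and omit the bit argument of $\rho_\sigma$. With $h=u=I$, the subexpressions of $U$ without $c$ evaluate to fixed permutations. So $F\,I\,I\,\bar R^{\mathcal A}[v]=[\psi_L(v)]$, where
$$\psi_0(v)=\alpha_0\,v\,\beta_0,\qquad \psi_j(v)=\alpha_j\,\rho_{\sigma_j}(\psi_{j-1}(v))\,\beta_j,$$
and the permutations $\alpha_j,\beta_j$ do not depend on $v$. Since $B_{\mathcal A}$ is true, $\psi_L$ fixes $V$ pointwise.

Suppose that $\psi_j$ fixes $V$ pointwise and $j\ge1$. The values of $\rho_{\sigma_j}$ lie in $C$, so $\alpha_j^{-1}V\beta_j^{-1}\subseteq C$. By Lemma 7, the map $v\mapsto\alpha_jv\beta_j$ fixes $C$ pointwise. Hence
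$$\psi_j(v)=\rho_{\sigma_j}(\psi_{j-1}(v))\quad\text{for all }v.$$
Each element of $V$ is its own only preimage under $\rho_{\sigma_j}$. So $\psi_{j-1}$ also fixes $V$ pointwise.

Descending to $j=0$, we find that $\psi_0$ fixes $V$, and by Lemma 7 it fixes $C$. Thus $\psi_L$ sends the initial state to the state reached on $w$, and that state is accepting. Since $\mathcal A$ and $\bar x$ were arbitrary, $w$ describes a correct array. This proves EXPSPACE-hardness of the right problem, and so also of the left problem.

*Size of solutions.* Apply the reduction to a machine that runs a binary counter with $2^j$ bits through all its values and then accepts. The resulting instance is solvable and has size $j^{O(1)}$. Every correct array has at least $2^{2^j}$ rows. A normal solution of the right problem has at least $L$ variable occurrences, so it has size at least $2^{2^j}$.

A normal solution of the left problem has the form $\lambda g.\,g\,M$, where $M[G/g]$ solves the right problem. That solution has no symbols, whereas $G$ does. So $g$ does not occur in $M$, and the same size bound applies. ∎
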